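\documentclass{article}

\usepackage[margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{ass}{Assumption}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Pro}{\mathrm{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\wh}{\widehat{\w}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\HH}{\mathcal{H}}

\title{A Short Analysis of Truncated $\ell_1$-regression\\ with Heavy Tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In this paper, we revisit the excess risk bound of Zhang and Zhou (2018) for
$\ell_1$-regression with heavy-tailed inputs and outputs. Their proof compares
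the truncated empirical risk with the true risk, from above at the optimal
solution and from below over the whole domain. We show that both comparisons can
be dropped. One application of Markov's inequality bounds the probability that
the estimator falls into a given small set, and a sum over a cover finishes the
proof. The argument is self-contained and gives the original theorem at full
strength, with smaller constants and one term fewer.
\end{abstract}

\section{Introduction}
In linear regression, we observe independent copies
$(\x_1,y_1),\ldots,(\x_n,y_n)$ of a random pair $(\x,y)$, and look for a vector
$\w$ in a domain $\W$ such that $\x^\top\w$ predicts $y$ well. Two common
measures of the error are the risks
\[
R_{\ell_1}(\w)=\E\big[|y-\x^\top\w|\big]
\quad\text{and}\quad
R_{\ell_2}(\w)=\E\big[(y-\x^\top\w)^2\big].
\]
When the data are heavy-tailed, a few samples can dominate the empirical versions
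of these risks. For $\ell_1$-regression, \citet{ZZ18} therefore pass each loss
through the truncation function of \citet{Catoni12} before averaging. Their main
theorem bounds the excess $\ell_1$-risk of the resulting minimizer with high
probability, using only second moments. On a bounded subset of $\R^d$, the bound
is $O(\sqrt{d\log n/n})$.

Their analysis shows that the truncated objective estimates the risk. This
requires an upper-tail bound at the optimal solution $\w_*$, a lower-tail bound
for shifted losses on a net, and a transfer from the net to the estimator. We ask
a more direct question: how likely is it that some point of a given small set has
an objective value no larger than that of $\w_*$? The answer reduces to one
expectation over one sample. Our contributions are the following.
\begin{itemize}
  \item We prove Theorem~1 of \citet{ZZ18} from a single short lemma. The key
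  observation is that truncated losses are nonnegative. As a result, the two
  inequalities defining the truncation function merge into one pointwise
  inequality, (\ref{eqn:key}) below, with no cross term.
  \item The shorter proof gives a sharper bound. The term involving
  $\E[\|\x\|^2]$ disappears, the coefficient $3/2$ becomes $1$, and the
  confidence parameter is paid for only once.
\end{itemize}

\section{Related Work}
We first discuss existing analyses of truncated estimators, and then the sources
of our proof strategy.

\subsection{Analyses of Truncated Estimators}
\citet{Catoni12} estimates a mean with the help of a non-decreasing function
$\psi:\R\to\R$ such that
\begin{equation}\label{eqn:psi}
-\log\left(1-s+\frac{s^2}{2}\right)\leq\psi(s)\leq
\log\left(1+s+\frac{s^2}{2}\right),\quad\forall s\in\R .
\end{equation}
This condition bounds exponential moments of a truncated variable by the first
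two moments of the original one. \citet{AC11} apply such a function to
differences of squared losses in a min-max estimator, and \citet{BJL15} minimize
Catoni's estimate of the risk and analyze it by chaining.

The closest work is that of \citet{ZZ18}, to whom the estimator and the theorem
are due. Their proof has three lemmas, one for each step listed in the
introduction. We keep their idea of using the monotonicity of $\psi$ to replace
the losses of the estimator by lower bounds taken from a finite family.
\citet{CJLX21} extend the theorem to moments of order $p\in(1,2)$ through the
same three steps (Lemmas~4.4--4.6 of the arXiv version). \citet{XYYZ23} obtain a
bound of the same form for more general losses and truncations, and
\citet{WLXXZ24} study time series. \citet{XZYZJY18} treat smooth concave
truncations. Their bounds involve chaining functionals and unspecified constants,
and their application to the absolute loss assumes bounded predictors. Among the
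proofs of the theorem known to us, the original one is the simplest, so we use it
for comparison.

\subsection{Elimination Arguments}
The consistency proof of \citet{Wald49} covers the unwanted parameters by
finitely many sets. On each set, it takes the most favorable likelihood
separately for every sample, and shows that even this envelope loses to the true
parameter. In learning theory, \citet[Theorem~1]{MW14} apply the
Cram\'er--Chernoff method to the excess loss to bound the probability that
empirical risk minimization selects a given poor hypothesis; see also
\citet{EGMRW15}. We borrow both ideas. What we add is inequality
(\ref{eqn:key}), which makes them work for truncated losses under second moments
and with no loss in the constants. No result of these papers is used in our
proofs.

\section{Our Results}
We recall the estimator, and then state our bound and derive the original theorem
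from it.

\subsection{The Formulation}
Let $\HH$ be a real Hilbert space with inner product $\x^\top\w$ and norm
$\|\cdot\|$. The pair $(\x,y)$ takes values in $\HH\times\R$, and
$\W\subseteq\HH$. Given $\alpha>0$ and any non-decreasing $\psi$ that satisfies
(\ref{eqn:psi}), the estimator $\wh$ of \citet{ZZ18} is a solution to
\begin{equation}\label{eqn:est}
\min_{\w\in\W}\ \frac{1}{n\alpha}\sum_{i=1}^n
\psi\big(\alpha|y_i-\x_i^\top\w|\big).
\end{equation}
Let $\w_*$ minimize $R_{\ell_1}$ over $\W$. As in their setting, both minimizers
are taken to exist, and $\wh$ to be measurable.

\subsection{Theoretical Guarantees}
The covering number $N(\W,\varepsilon)$ is the smallest number of closed balls of
radius $\varepsilon$, centered in $\W$, whose union contains $\W$. We need three
assumptions.
\begin{ass}\label{ass:1}
$N(\W,\varepsilon)<\infty$ for every $\varepsilon>0$.
\end{ass}
\begin{ass}\label{ass:2}
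$\E[\|\x\|]<\infty$.
\end{ass}
\begin{ass}\label{ass:3}
$\sigma^2:=\sup_{\w\in\W}R_{\ell_2}(\w)<\infty$.
\end{ass}

\paragraph{Remark 1} Assumptions~\ref{ass:1} and \ref{ass:3} are those of
\citet{ZZ18}. Their remaining assumption is $\E[\|\x\|^2]<\infty$, which implies
Assumption~\ref{ass:2}.

\begin{thm}\label{thm:main}
Fix $\alpha>0$ and $0<\delta<1$, and suppose Assumptions~\ref{ass:1},
\ref{ass:2} and \ref{ass:3} hold. With probability at least $1-\delta$,
\begin{equation}\label{eqn:main}
R_{\ell_1}(\wh)-R_{\ell_1}(\w_*)\leq
2\varepsilon\E[\|\x\|]+\alpha\sigma^2
+\frac{1}{n\alpha}\log\frac{N(\W,\varepsilon)}{\delta}
\end{equation}
for all $\varepsilon>0$.
\end{thm}

The original theorem is an immediate consequence. In the corollary below, the
first bound dominates (\ref{eqn:main}) term by term, and the second is the first
with the stated value of $\alpha$ substituted.

\begin{cor}[Theorem~1 of \citealp{ZZ18}]\label{cor:zz}
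Fix $\alpha>0$ and $0<\delta<1/2$. Suppose Assumptions~\ref{ass:1} and
\ref{ass:3} hold and $\E[\|\x\|^2]<\infty$. With probability at least
$1-2\delta$,
\[
R_{\ell_1}(\wh)-R_{\ell_1}(\w_*)\leq
2\varepsilon\E[\|\x\|]+\alpha\varepsilon^2\E\big[\|\x\|^2\big]
+\frac{3\alpha}{2}\sigma^2
+\frac{1}{n\alpha}\log\frac{N(\W,\varepsilon)}{\delta^2}
\]
for all $\varepsilon>0$. In particular, if
$\alpha=\sqrt{\frac1n\log\frac{N(\W,\varepsilon)}{\delta^2}}$ for a given
$\varepsilon$, then with the same probability
\[
R_{\ell_1}(\wh)-R_{\ell_1}(\w_*)\leq
2\varepsilon\E[\|\x\|]
+\sqrt{\frac1n\log\frac{N(\W,\varepsilon)}{\delta^2}}
\left(\varepsilon^2\E\big[\|\x\|^2\big]+\frac32\sigma^2+1\right).
\]
\end{cor}

\paragraph{Remark 2} If $\W$ lies in a ball of radius $B$ in $\R^d$, comparing
volumes for a maximal $\varepsilon$-separated subset of $\W$ gives
$N(\W,\varepsilon)\leq(1+2B/\varepsilon)^d$. Take $\varepsilon=1/n$ and
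$\alpha^2=\frac1n\big(d\log(1+2nB)+\log\frac1\delta\big)$. Then the right side of
(\ref{eqn:main}) is at most $\frac2n\E[\|\x\|]+(\sigma^2+1)\alpha$, which is the
$O(\sqrt{d\log n/n})$ rate.

\section{Analysis}
This section contains the complete proof.

\subsection{Proof of Theorem~\ref{thm:main}}
The following lemma says that the estimator is unlikely to fall into a small set
that contains a point of large risk.

\begin{lemma}\label{lem:cell}
Let $\U\subseteq\W$ be a fixed Borel subset of $\W$ with diameter at most
$2\varepsilon$. For every $\uu\in\U$,
\[
\Pro\{\wh\in\U\}\leq\exp\Big(-n\alpha\big[R_{\ell_1}(\uu)-R_{\ell_1}(\w_*)
-2\varepsilon\E[\|\x\|]-\alpha\sigma^2\big]\Big).
\]
\end{lemma}

Fix $\varepsilon>0$, and let $t(\varepsilon)$ be the right side of
(\ref{eqn:main}). Intersecting the covering balls with $\W$, we write $\W$ as a
union of $N(\W,\varepsilon)$ sets of diameter at most $2\varepsilon$. Call one of
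these sets \emph{bad} if it contains a point $\uu$ with
$R_{\ell_1}(\uu)-R_{\ell_1}(\w_*)>t(\varepsilon)$; this does not depend on the
sample. By Lemma~\ref{lem:cell}, each bad set contains $\wh$ with probability at
most $\delta/N(\W,\varepsilon)$. If (\ref{eqn:main}) fails, then $\wh$ lies in a
bad set. Hence
\[
\Pro\big\{R_{\ell_1}(\wh)-R_{\ell_1}(\w_*)>t(\varepsilon)\big\}\leq\delta .
\]
To cover all $\varepsilon$ at once, choose $\varepsilon_k$ with
$t(\varepsilon_k)\downarrow\inf_{\varepsilon>0}t(\varepsilon)$. The corresponding
events increase with $k$, so their union also has probability at most $\delta$.
\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:cell}}
Define\footnote{As an infimum of continuous functions of $(\x,y)$, the variable
$b$ is measurable.}
\[
a=\alpha|y-\x^\top\w_*|,\qquad
b=\alpha\inf_{\w\in\U}|y-\x^\top\w|,\qquad
Z=e^{\psi(a)-\psi(b)},
\]
and let $a_i,b_i,Z_i$ be their values at $(\x_i,y_i)$. If $\wh\in\U$, the
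monotonicity of $\psi$ and the optimality of $\wh$ in (\ref{eqn:est}) give
\[
\sum_{i=1}^n\psi(b_i)\leq\sum_{i=1}^n\psi\big(\alpha|y_i-\x_i^\top\wh|\big)
\leq\sum_{i=1}^n\psi(a_i),
\]
that is, $Z_1\cdots Z_n\geq1$. By Markov's inequality and independence,
\begin{equation}\label{eqn:markov}
\Pro\{\wh\in\U\}\leq(\E[Z])^n\leq\exp\big(n\,\E[Z-1]\big).
\end{equation}
Since $b\geq0$, we have $\psi(b)\geq\psi(0)=0$, and so $e^{-\psi(b)}\leq1$.
Together with $a\geq0$, this gives
\begin{equation}\label{eqn:key}
Z\overset{(\ref{eqn:psi})}{\leq}\left(1+a+\frac{a^2}{2}\right)e^{-\psi(b)}
\leq e^{-\psi(b)}+a+\frac{a^2}{2}
\overset{(\ref{eqn:psi})}{\leq}1+a-b+\frac{a^2+b^2}{2}.
\end{equation}
Because $\uu\in\U$ and $\U$ has diameter at most $2\varepsilon$,
\[
\alpha|y-\x^\top\uu|-2\alpha\varepsilon\|\x\|\leq b\leq\alpha|y-\x^\top\uu| .
\]
Take expectations in (\ref{eqn:key}), using the lower bound for $b$ and the upper
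bound for $b^2$:
\[
\E[Z-1]\leq\alpha R_{\ell_1}(\w_*)-\alpha R_{\ell_1}(\uu)
+2\alpha\varepsilon\E[\|\x\|]+\alpha^2\sigma^2 .
\]
With (\ref{eqn:markov}), this is the claim. \hfill$\square$

\paragraph{Remark 3} The middle step of (\ref{eqn:key}) is what allows one tail
bound to replace two. Simply multiplying the two bounds from (\ref{eqn:psi})
would produce the term $a^2b^2/4$, whose expectation may be infinite. Applying
Markov's inequality to $\sqrt{Z_1\cdots Z_n}$ and then Cauchy--Schwarz avoids
that term, but doubles the coefficient of $\log N(\W,\varepsilon)$, and so does
not give Corollary~\ref{cor:zz}. Two further steps of the original proof also
disappear. Since $0\leq b\leq\alpha|y-\x^\top\uu|$, there is no square of a
shifted loss to expand, which was the source of the term
$\alpha\varepsilon^2\E[\|\x\|^2]$ and of the coefficient $3/2$. Since $\uu$ is
itself a point of large risk, there is no need to transfer the risk from a net
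point to $\wh$.

\section{Conclusion and Future Work}
We have proved the main theorem of \citet{ZZ18}, in a slightly sharper form, from
one pointwise inequality, one use of Markov's inequality and one union bound. The
proof never needs the truncated empirical risk to be close to the true risk.

Inequality (\ref{eqn:key}) relies on the loss being nonnegative. It would be
interesting to find an equally short argument for losses that are unbounded
below, and for dependent samples, where the expectation of the product in
(\ref{eqn:markov}) no longer factorizes.

\end{document}
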